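\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Auction}{\textnormal{\textsc{LayeredAuction}}}
\newcommand{\Swap}{\textnormal{\textsc{Sample-and-Swap}}}

\title{\bf Approximate-EFX Allocations Beyond Additivity:\\ Rankings, Random Bundles, and Tight Query Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much must be learned about $n$ agents with monotone subadditive valuations in order to compute an $\alpha$-EFX allocation of $m$ goods. The algorithm knows how each agent ranks the single goods, and may ask each agent for the values of $k$ bundles. For $\log^{11} n\le k\le n$, we prove that the best factor that a randomized algorithm can guarantee for all $m$, with probability at least $1/2$, is $\Theta(\log k/\log n)$. When $k$ is superpolylogarithmic and subpolynomial in $n$, we also determine the leading constant: it is $1/2$ for submodular valuations, and $1/4$ for XOS and for subadditive valuations. In particular, for every fixed $\delta\in(0,1]$, an $\Omega(\delta)$-EFX allocation can be found with $O(n^\delta)$ queries per agent, however many goods there are. Our impossibility results hold even for $\alpha$-EF1. Both the rankings and the randomization are essential: without either one, every constant $\alpha$ requires $\Omega(n)$ queries per agent, already for submodular valuations.
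\end{abstract}

\section{Introduction}

When indivisible goods are divided among agents, some envy is usually unavoidable. The literature therefore works with relaxations of envy-freeness. \emph{Envy-freeness up to one good} (EF1) asks that envy disappear once a suitable good is taken out of the envied bundle \citep{lipton,budish}. \emph{Envy-freeness up to any good} (EFX) asks that it disappear whichever good is taken out \citep{caragiannis}. If goods can be substitutes, then EFX allocations may fail to exist, even for submodular valuations \citep{akrami}. Multiplicative approximations are then the natural goal, and a $1/2$-EFX allocation exists for all subadditive valuations \citep{plaut}.

To find such an allocation, an algorithm has to elicit preferences, and agents find it much easier to rank goods than to put numbers on them. With this motivation, \citet{fkv} proposed to give the algorithm the rankings for free and to count the numerical questions that each agent must answer. For additive valuations, they showed that $O(n+\log^2 m)$ queries per agent about single goods suffice for a constant EFX approximation, and that $\Omega(\log m/\log\log m)$ such queries are needed. Their algorithm builds an approximate copy of each valuation, good by good. This is not possible without additivity, since the values of single goods say little about the values of bundles. They close their paper by asking what information is required for submodular and subadditive valuations, when queries may concern whole bundles. This is the question we study.

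\begin{quote}
\emph{For valuations that need not be additive, how fair an allocation can be guaranteed from the rankings and $k$ value queries per agent?}
\end{quote}

There is an apparent barrier at $k\approx n$. EFX compares the bundle of each agent with $n-1$ others, and without additivity her value for one bundle cannot be inferred from her values for the rest. We show that a randomized algorithm can go far below this barrier, and we determine how much fairness it has to give up in return.

\subsection{The Model}

There is a set $N$ of $n$ agents and a set $G$ of $m\ge n$ goods. (With fewer goods, giving at most one good to each agent is EFX.) Agent $i$ has a monotone valuation $v_i:2^G\to\mathbb{R}_{\ge0}$ with $v_i(\varnothing)=0$, and we write $v_i(g)$ for $v_i(\{g\})$. A valuation $v$ is
\begin{itemize}
\item \emph{submodular} if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T\subseteq G$;
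\item \emph{XOS} if it is a pointwise maximum of non-negative additive functions;
\item \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T\subseteq G$.
\end{itemize}
Each class is contained in the next. An \emph{allocation} $\bX=(X_i)_{i\in N}$ is a partition of all the goods. For $\alpha\in[0,1]$, it is \emph{$\alpha$-EFX} if $v_i(X_i)\ge\alpha\cdot v_i(X_j\setminus\{g\})$ for all $i\ne j$ and all $g\in X_j$. It is \emph{$\alpha$-EF1} if, for all $i\neq j$ with $X_j\ne\varnothing$, this inequality holds for some $g\in X_j$.

For each agent $i$, the algorithm is given a ranking $\succ_i$ of the single goods such that $g\succ_i g'$ implies $v_i(g)\ge v_i(g')$. A \emph{value query} names an agent $i$ and a bundle $S$, and returns $v_i(S)$. A \emph{$k$-query algorithm} may be adaptive and randomized, and makes at most $k$ queries to each agent in every execution. For a given class of valuations, let $\alpha(n,k)$ be the supremum of all $\alpha$ for which some $k$-query algorithm outputs an $\alpha$-EFX allocation with probability at least $1/2$ on every instance with $n$ agents and any number of goods. Logarithms are binary unless indicated otherwise, and $n$ is assumed to exceed a suitable absolute constant.

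\subsection{Our Contribution}

Our main result gives the tradeoff between queries and fairness for all three classes (Corollary~\ref{cor:tight}).

\begin{inftheorem}\label{inf:main}
For $\log^{11}n\le k\le n$, we have $\alpha(n,k)=\Theta(\log k/\log n)$ for submodular, XOS, and subadditive valuations. If $k=(\log n)^{\omega(1)}$ and $k=n^{o(1)}$, then
\[
\alpha(n,k)=(1+o(1))\cdot\frac{\log k}{\log n}\cdot
\begin{cases}1/2&\text{for submodular valuations,}\\ 1/4&\text{for XOS and for subadditive valuations.}\end{cases}
\]
\end{inftheorem}

The same constants govern the polynomial range. For a small constant $\alpha$ and large $n$, the number of queries per agent that is necessary and sufficient is $n^{(2+o(1))\alpha}$ for submodular valuations and $n^{(4+o(1))\alpha}$ for subadditive ones, where $o(1)$ tends to zero with $\alpha$.

Two features differ from the bounds of \citet{fkv}. First, the number of goods plays no role: our algorithm makes the same number of queries for every $m$, and the impossibility already holds for $m=O(n\log n)$. Second, the impossibility applies to $\alpha$-EF1, so Informal Theorem~\ref{inf:main} holds for that notion as well. For additive valuations, by contrast, round robin achieves exact EF1 with no queries at all.

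We also show that neither of the algorithm's two resources can be removed (Theorems~\ref{thm:negative} and~\ref{thm:noranking}).

\begin{inftheorem}
For submodular valuations and any constant $\alpha>0$, computing an $\alpha$-EF1 allocation requires $\Omega(n)$ queries per agent if the algorithm is deterministic, and also if it is randomized but is not given the rankings.
\end{inftheorem}

\noindent{\bf Techniques.}
An agent who receives the best of $k$ random bundles is very unlikely to envy another such bundle by a large factor, since the probability of envy by a factor $x$ decays like $k^{-\Omega(x)}$. A union bound over $n^2$ pairs of agents then suggests $x\approx\log n/\log k$. We make this precise in Section~\ref{sec:warmup}.

The difficulty is that the agents compete, so they cannot all receive their best samples. Our algorithm (Section~\ref{sec:algorithm}) offers random bundles of gradually increasing size, and lets an agent swap her holding for a better one. The offers of one size protect her against whatever the others take at the next size. However, swaps release goods that still have to be allocated, and offering these goods again can set off long chains of further swaps. We prevent long chains by starting from the outcome of an ascending auction, which arranges the envy between single goods into polylogarithmically many layers. The matching impossibility (Section~\ref{sec:negative}) hides, for each agent, a sparse set of goods that are unremarkable on their own and valuable together.

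\subsection{Related Work and Discussion}

Supplementing rankings with value queries was proposed by \citet{peeking} for welfare maximization in voting; see \citet{afv} for recent optimal bounds in voting and matching. The closest work to ours is that of \citet{fkv}, who brought this model to EFX. We borrow from their \textsc{Partition-and-RoundRobin} algorithm the idea of setting aside an agent who is content with a single good. Their queries concern single goods and ours concern bundles, so our bounds do not address the gap between their bounds for additive valuations.

For subadditive valuations, a $1/2$-EFX allocation can be computed in polynomial time \citep{chan}. One way is to let each agent pick a good and then run envy-cycle elimination \citep{lipton}, which takes $O(m)$ queries per agent \citep{oh}. We are not aware of an earlier constant approximation of EFX or EF1 with $o(n)$ queries per agent for any of our three classes. Work on the query complexity of exact EF1 has mainly aimed at a small dependence on $m$ \citep{oh}. For additive valuations, \citet{lin} use $O(n^8\log m)$ comparison queries in total, and \citet{dupre} use $O(n^5\log^2m)$ value queries. Exact EFX can require exponentially many queries for two submodular agents \citep{plaut}. For monotone valuations and $n<m\le n+4$, it takes $\Theta(n^2)$ deterministic queries in total when no rankings are given \citep{cui}. Exactly envy-free cake cutting also requires $\Omega(n^2)$ queries \citep{procaccia}, even with randomization \citep{farhadi26}.

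Several of our tools have precedents. The upper tails of subadditive functions of random sets are well studied \citep{schechtman,feigehuang}, and we derive the form we need from the inequality of \citet{bk}. Greedy selection among random samples appears in submodular maximization \citep{lazier}. Swapping a bundle for a set of unallocated goods is the basic step of \citet{charity}. Our auction is a multiplicative variant of that of \citet{dgs}; \citet{dno} used such auctions to find matchings in few rounds, and \citet{farhadi21} used Nash welfare matchings to control chains of envy in approximate EFX. Hiding a random set inside a function of the cardinality is a standard way to prove query lower bounds \citep{goemans,svitkina}.

\section{Warm-up: One Agent and Random Bundles}\label{sec:warmup}

In this section and the next, we fix a real $q\in[\log n,n]$ and an integer $h\in[1,\log n]$, and set
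\[
\gamma=1+1/h,\qquad K=\lceil 8q\ln n\rceil .
\]
We assume that \emph{either the valuations are subadditive and $h=1$, or they are submodular}.

For $Q\subseteq G$, let $Q_p$ be the random set that contains each good of $Q$ independently with probability $p$. We call $p$ the \emph{density}. We use the inequality of \citet{bk} in the following form: if a family $\mathcal F$ of subsets of $Q$ is closed under taking supersets, then
\begin{equation}\label{eq:bk}
\Pr[Q_p\text{ contains $t$ pairwise disjoint members of }\mathcal F]\le\Pr[Q_p\in\mathcal F]^t .
\end{equation}
For $\tau>0$, we say that agent $i$ is \emph{calm for $(Q,p)$ at $\tau$} if
\[
\E\Big[q^{\,v_i(Q_p)/(\gamma\tau)}\Big]\le 2q .
\]
This property is preserved when $Q$ shrinks or $\tau$ grows.

A \emph{probe} of agent $i$ on $(Q,p)$ starts from $U_0=\varnothing$. For $j=1,\dots,h$, it draws $K$ independent samples of $Q_p$, picks a sample $S$ that maximizes $v_i(U_{j-1}\cup S)$, and sets $U_j=U_{j-1}\cup S$. It returns $U_h$, having made $hK$ queries. The probe is \emph{accurate} if, for every $j$, a fresh sample satisfies
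\[
\Pr\big[v_i(U_{j-1}\cup Q_p)>v_i(U_j)\big]\le\frac1{2q}.
\]

\begin{lemma}\label{lem:probe}
A probe is accurate with probability at least $1-hn^{-4}$. If an accurate probe of $i$ on $(Q,p)$ returns $U$, then $i$ is calm for $(Q,p)$ at every $\tau>0$ such that $\tau\ge v_i(U)$ and $\tau\ge v_i(g)$ for all $g\in Q$.
\end{lemma}

\begin{proof}
Condition on $U_{j-1}$ and let $Z=v_i(U_{j-1}\cup Q_p)$. Let $z$ be the least possible value of $Z$ with $\Pr[Z>z]\le1/(2q)$. Then $\Pr[Z\ge z]>1/(2q)$, so all $K$ samples fall below $z$ with probability at most $e^{-K/(2q)}\le n^{-4}$. A union bound over $j$ gives the first claim.

For the second claim, $v_i(U_h)\le\tau$ implies that $v_i(U_j)-v_i(U_{j-1})\le\tau/h$ for some $j$. Define $f(S)=v_i(U_{j-1}\cup S)-v_i(U_{j-1})$. This function is monotone and subadditive: it equals $v_i$ if $h=1$, and it is submodular with $f(\varnothing)=0$ otherwise. Also, $f(g)\le\tau$ for all $g\in Q$. Let $\mathcal F=\{S\subseteq Q:f(S)>\tau/h\}$. Since the probe is accurate, $\Pr[Q_p\in\mathcal F]\le1/(2q)$.

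Let $\nu(S)$ be the largest number of disjoint members of $\mathcal F$ contained in $S$. An inclusion-minimal member of $\mathcal F$ has $f$-value at most $\tau/h+\tau=\gamma\tau$. Remove such sets from $S$ for as long as possible. We remove at most $\nu(S)$ sets, and what remains has $f$-value at most $\tau/h$. Hence,
\[
v_i(S)\le v_i(U_{j-1})+f(S)\le\tau+\tau/h+\gamma\tau\,\nu(S)=\gamma\tau\,(\nu(S)+1).
\]
By \eqref{eq:bk}, $\Pr[\nu(Q_p)\ge t]\le(2q)^{-t}$. Therefore $\E[q^{\nu(Q_p)+1}]\le q\sum_{t\ge0}q^t(2q)^{-t}=2q$.
\end{proof}

The factor $\gamma$ equals $2$ for subadditive valuations and can be brought close to $1$ for submodular ones. This is where the two constants of Informal Theorem~\ref{inf:main} come from.

\section{A Query-Enhanced Algorithm}\label{sec:algorithm}

This section proves the following theorem.

\begin{theorem}\label{thm:positive}
Let $\log n\le q\le n$ and let $1\le h\le\log n$ be an integer. Suppose that the valuations are subadditive and $h=1$, or that they are submodular. For any number of goods, \Swap{} (Algorithm~\ref{alg:swap}) makes $O(hq\log^9n)$ queries per agent and, with probability at least $1-1/q$, computes an $\alpha$-EFX allocation with
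\[
\frac1\alpha\le2\Big(1+\frac1h\Big)\frac{\log n}{\log q}+O(h).
\]
The hidden constants are absolute.
\end{theorem}

We use the parameters
\[
\ell=\lceil\log n\rceil,\qquad\sigma=1+1/\ell,\qquad L=\lceil\log_\sigma n^2\rceil,\qquad D=(\ell+1)L,\qquad\Lambda=LD .
\]
Thus $L=O(\log^2n)$ and $\Lambda=O(\log^5n)$.

\subsection{One Good per Agent}

The first phase, \Auction{} (Algorithm~\ref{alg:auction}), is deterministic. Goods that nobody has taken form the \emph{pool} $P$, and an agent without a good is \emph{free}. If a free agent values some good at least as much as the whole pool, she \emph{retires} with it and keeps it forever. Otherwise she \emph{bids} for a good, which raises its price $\sigma^{c(g)}$. The auction runs in stages. In each stage an agent may place only a limited number of bids, and goods won in earlier stages can be taken only by retiring agents.

\begin{algorithm}[ht]
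\caption{\Auction}\label{alg:auction}
\begin{algorithmic}[1]
\small
\State $P\gets G$; $c(g)\gets0$ for all $g\in G$; all agents are free
\For{each stage $s=1,\dots,\ell+1$}
  \State $A_s\gets\varnothing$
  \While{some free agent $i$ has placed fewer than $2L$ bids in this stage}
    \State $V\gets v_i(P)$; $g^*\gets$ the top good in $\succ_i$ among those not held by retired agents
    \If{$v_i(g^*)\ge V$}
      \State $i$ takes $g^*$ and retires; remove $g^*$ from $P,A_1,\dots,A_s$
    \Else
      \State $a_i\gets$ a good $g\in P\cup A_s$ that maximizes $\max\{v_i(g),V/n^2\}\cdot\sigma^{-c(g)}$ \label{line:bid}
      \State $b_i\gets\max\{v_i(a_i),V/n^2\}$
      \State $i$ bids for $a_i$ and takes it; $c(a_i)\gets c(a_i)+1$; $P\gets P\setminus\{a_i\}$; $A_s\gets A_s\cup\{a_i\}$
    \EndIf
    \State The previous holder of the good that $i$ took, if any, becomes free
  \EndWhile
\EndFor
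\end{algorithmic}
\end{algorithm}

The agents that never retire are called \emph{active}. The good $a_i$ of the last bid of an active agent $i$ is her \emph{anchor}.

\begin{lemma}\label{lem:auction}
\Auction{} makes $O(\log^5n)$ queries per agent and ends with no free agent. Let $P$ be the final pool. Every retired agent values her good at least as much as $P$, as any anchor, and as the good of any agent who retired after her. Moreover, each anchor $a$ has a \emph{layer} $\lambda(a)\in\{1,\dots,D\}$ such that every active agent $i$ has $b_i>0$ and satisfies:
\begin{enumerate}
\item[(A1)] $v_i(g)\le b_i$ for all $g\in P$, and $v_i(a)\le\sigma b_i$ for all anchors $a$ with $\lambda(a)\le\lambda(a_i)$;
\item[(A2)] $v_i(P)\le n^2b_i$, and $v_i(a)\le n^2b_i$ for all anchors $a$;
\item[(A3)] either $b_i=v_i(a_i)$ or $v_i(P)\ge(n^2-n)b_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $m\ge n$, the pool is non-empty whenever an agent is free. At a bid we have $V>v_i(g^*)\ge0$. In line~\ref{line:bid}, a pool good scores at least $V/n^2$, and every good $g$ scores less than $V\sigma^{-c(g)}$. The chosen good thus has $\sigma^{c(g)}<n^2$, so no counter $c(g)$ ever exceeds $L$.

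Consider a stage that starts with $u$ free agents. The number of free agents never increases, and it drops whenever a good leaves the pool. Hence at most $u$ goods receive bids in this stage, and there are at most $uL$ bids. Each agent who is free at the end of the stage has placed $2L$ of them, so at most $u/2$ agents remain free. After $\ell+1$ stages, none does.

To execute line~\ref{line:bid}, it suffices to query the top-ranked good for each value of the counter. An agent acts $O(\ell L)$ times and answers $O(L)$ queries each time, which gives the query bound. The claim about retired agents follows from the choice of $g^*$ and the fact that the pool only shrinks.

For an anchor $a\in A_s$ with final counter $c(a)$, set $\lambda(a)=(\ell+1-s)L+c(a)$. Consider the last bid of an active agent $i$. Say it is placed in stage $s$, when the pool is $P'$ and the counters are $c'$. By line~\ref{line:bid},
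\[
v_i(g)\le b_i\cdot\sigma^{c'(g)-c'(a_i)}\qquad\text{for all goods $g$ then in }P'\cup A_s .
\]
In particular, every good of $P'$ is worth at most $b_i$ to her. This covers the goods of $P$ and the anchors that left the pool later. Any other anchor $a$ with $\lambda(a)\le\lambda(a_i)$ was in $A_s$ at that time and has $c'(a)\le c(a)\le c(a_i)=c'(a_i)+1$. This proves (A1).

Both $P$ and every anchor are worth at most $V=v_i(P')\le n^2b_i$ to agent $i$, which proves (A2). Finally, $|P'\setminus P|\le n$. If $b_i\ne v_i(a_i)$, then $n^2b_i=v_i(P')\le v_i(P)+nb_i$, which proves (A3).
\end{proof}

\subsection{Allocating the Pool}

From now on, $P$ denotes the pool left by the auction. In the second phase, each active agent $i$ holds either one anchor or a subset of $P$, which we call a \emph{core}. She starts with $a_i$ and with the \emph{threshold} $\tau_i=\sigma b_i$. In a \emph{move}, she releases her holding, takes a new one $C$ with $v_i(C)>\tau_i$, and sets $\tau_i\gets\sigma\cdot v_i(C)$. The number of unheld anchors always equals the number of core holders. Let
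\[
R=2\ell,\qquad p_0=2^{-3\ell}.
\]

\noindent{\bf Turns.}
A \emph{turn} of agent $i$ on $(Q,p)$ begins with a \emph{test}, which consists of $R$ independent probes. If one of them returns a set of value at most $\tau_i$, the turn ends. Otherwise she \emph{passes} the test, and we run a \emph{batch} of $R$ new probes. Let $C$ be the most valuable set that the batch returns. If $v_i(C)>\tau_i$, she moves to $C$. If not, the algorithm \emph{aborts} and outputs an arbitrary allocation. Because of the test, every batch leads to a move unless the algorithm aborts. We need this to obtain the sharp constant.

\medskip
\noindent{\bf The opening.}
At the start, all active agents take a turn on $(P,p_0)$ simultaneously. The tests are run first, independently. The batches of the agents who pass are then drawn jointly, so that different agents receive disjoint sets. A batch uses $H=RhK$ samples. Let $\varphi=1-(1-p_0)^H$, and note that $n\varphi\le nHp_0\le1/2$. Independently of the other goods, each good of $P$ is reserved for at most one of these agents, with probability $\varphi$ for each. A good reserved for $i$ is placed in her $H$ samples according to $H$ independent coins of bias $p_0$, conditioned on at least one success. For each agent taken alone, the $H$ samples are then independent copies of $P_{p_0}$, as a batch requires.

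\medskip
\noindent{\bf Epochs.}
The rest of the algorithm is a sequence of \emph{epochs}, each of which runs through the densities $2p_0,4p_0,\dots,1/2$. Cores released during an epoch are set aside until it ends. We stop after an epoch that releases at most one core per core holder; see Algorithm~\ref{alg:swap}.

\begin{algorithm}[ht]
\caption{\Swap}\label{alg:swap}
\begin{algorithmic}[1]
\small
\State Run \Auction
\State If all agents have retired, add $P$ to the bundle of the last one to retire and \Return the allocation \label{line:retired}
\State $\tau_i\gets\sigma b_i$ for every active agent $i$; run the opening
\Repeat \Comment{One epoch}
  \State $Q\gets$ the goods of $P$ that are in no held core
  \For{$p=2p_0,4p_0,\dots,1/2$}
    \For{each active agent $i$}
      \State $i$ takes a turn on $(Q,p)$; if she moves to $C$, then $Q\gets Q\setminus C$
    \EndFor
  \EndFor
  \While{some active agent $i$ and some unheld anchor $a$ satisfy $v_i(a)>\tau_i$} \label{line:settle}
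    \State $i$ moves to $a$
  \EndWhile
  \State $r\gets$ the number of core holders
\Until{at most $r$ cores were released in this epoch}
\If{$r\ge1$}
  \State Give the cores released in the last epoch to distinct core holders, uniformly at random \label{line:pair}
  \State Give one unheld anchor to each core holder, and give $Q$ to one of them
\Else
  \State Give $Q$ to the holder of an anchor of lowest layer
\EndIf
\State \Return the allocation
\end{algorithmic}
\end{algorithm}

At the end of an epoch, $P$ is partitioned into the held cores, the cores released in that epoch, and $Q$. So all goods are allocated.

\subsection{Analysis}

The first lemma holds for every outcome of the random choices. It is the reason for introducing the layers.

\begin{lemma}\label{lem:moves}
At any time when $r$ agents hold cores, at most $\min\{nL,\Lambda r\}$ moves have been made. The algorithm runs for $O(\log^6n)$ epochs and makes $O(hq\log^9n)$ queries per agent.
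\end{lemma}

\begin{proof}
The $j$-th move of agent $i$ gives her value more than $\sigma^jb_i$. By (A2), she makes at most $L$ moves.

Suppose that $i$ has moved and now holds the anchor $a_j$, and draw an arc from $i$ to $j$. Since $v_i(a_j)>\sigma b_i$, (A1) gives $\lambda(a_j)>\lambda(a_i)$. Agent $j$ no longer holds $a_j$, so she has moved too. Each agent has at most one incoming and one outgoing arc, and layers increase along arcs. The agents who have moved are thus partitioned into paths of at most $D$ agents, each ending at a core holder. There are at most $Dr$ such agents, and hence at most $\Lambda r$ moves.

Let $T_e$ be the number of moves made by the end of epoch $e$, and let $r_e$ be the number of core holders at that time. Let $T_0$ count the moves of the opening. Each move releases at most one core. So, if epoch $e$ is not the last one, then
\[
T_e-T_{e-1}>r_e\ge T_e/\Lambda .
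\]
For such an epoch, $T_e\ge1$ and $T_e\ge\exp(1/\Lambda)\,T_{e-1}$. As $T_e\le nL$, there are at most $2+\Lambda\ln(nL)=O(\log^6n)$ epochs.

In each epoch an agent takes $O(\log n)$ turns, and a turn costs at most $2RhK=O(hq\log^2n)$ queries. For line~\ref{line:settle}, the anchors worth more than $\tau_i$ form a prefix of $\succ_i$ restricted to the anchors. We find this prefix by binary search, with $O(\log n)$ queries for each of the at most $L+1$ values that $\tau_i$ takes. Adding the queries of the auction gives the bound.
\end{proof}

Call an execution \emph{good} if all its probes are accurate and it does not abort.

\begin{lemma}\label{lem:good}
An execution is good with probability at least $1-2n^{-2}$. In a good execution, once agent $i$ has completed a turn on $(Q,p)$, she is calm for $(Q,p)$ at her current threshold.
\end{lemma}

\begin{proof}
Consider a turn, and let $\pi$ be the probability that one probe returns a set of value more than $\tau_i$. The turn aborts with probability $\pi^R(1-\pi)^R\le4^{-R}\le n^{-4}$. By Lemma~\ref{lem:probe}, each probe is inaccurate with probability at most $hn^{-4}$. Both bounds involve the samples of only one agent, so they also hold in the opening. By Lemma~\ref{lem:moves}, there are $O(n\log^7n)$ turns and $O(n\log^8n)$ probes. A union bound gives the first claim.

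After a turn, some probe of that turn has value at most the current threshold: either a probe of the test, or the probe to whose result the agent moved. By (A1), the goods of $Q$ are worth at most $b_i\le\tau_i$. The second claim now follows from Lemma~\ref{lem:probe}.
\end{proof}

In the rest of the section, $\tau_i$ and $r$ denote final values. For a core holder $j$, let $Z_j$ be the union of her core and of the released core that she receives in line~\ref{line:pair}, if any.

\begin{lemma}\label{lem:cores}
With probability at least $1-1/q$, the execution is good and, for every active agent $i$ and every core holder $j$,
\[
v_i(Z_j)\le\gamma\tau_i\Big(\frac{2\log n}{\log q}+O(h)\Big).
\]
\end{lemma}

\begin{proof}
Number the batches in the order in which they are drawn, with those of the opening ordered by agent. Let $C_t$ be the set selected from batch $t$. Fix an active agent $i$.

If batch $t$ is drawn on $(Q,p)$ during an epoch, its \emph{reference pair} is $(Q,p/2)$. If it belongs to the opening, its reference pair is $(P,p_0)$. Let $\theta_{i,t}$ be the least $\theta\ge\sigma b_i$ at which $i$ is calm for the reference pair. It exists by continuity, and it is determined before the batch is drawn. Set
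\[
Y_{i,t}=q^{\,v_i(C_t)/(\gamma\theta_{i,t})},
\]
with $Y_{i,t}=0$ if there is no batch $t$.

\medskip
\noindent{\bf Step 1: In a good execution, $\theta_{i,t}\le\tau_i$.}
If the reference density is $p_0$, then agent $i$ has a turn on $(P,p_0)$ in the opening. Otherwise she has a turn at the reference density earlier in the same epoch, on a superset of $Q$. In both cases, the claim follows from Lemma~\ref{lem:good} and the fact that thresholds only grow.

\medskip
\noindent{\bf Step 2: Moments of $Y_{i,t}$.}
Condition on everything that precedes batch $t$. In the opening, this means all tests and the earlier batches. Let $(Q',p')$ be the reference pair. We claim that the union of any $h$ fixed samples of the batch is stochastically dominated by the union of $3h$ independent copies of $Q'_{p'}$.

During an epoch, this holds because $p'\le1/4$, and hence $2p'\le1-(1-p')^3$. In the opening, the goods that appear in earlier batches do not appear in this one. The other goods remain independent, and each lies in the union with probability at most
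\[
\frac{hp_0}{1-n\varphi}\le2hp_0\le1-(1-p_0)^{3h}.
\]
This proves the claim.

The function $\Phi(S)=q^{v_i(S)/(\gamma\theta_{i,t})}$ is monotone, and it satisfies $\Phi(S\cup T)\le\Phi(S)\Phi(T)$. By the definition of $\theta_{i,t}$, its expectation on such a union is therefore at most $(2q)^{3h}$. The set $C_t$ is one of $RK^h$ such unions, so the conditional expectation of $Y_{i,t}$ is at most
\[
\mu=RK^h(2q)^{3h}.
\]
It follows that $\E[Y_{i,t}]\le\mu$, and that $\E[Y_{i,s}Y_{i,t}]\le\mu^2$ for $s<t$.

\medskip
\noindent{\bf Step 3: The random pairing.}
In a good execution, let $\Psi=\sum_i\sum_jq^{v_i(Z_j)/(\gamma\tau_i)}$, where $i$ ranges over the active agents and $j$ over the core holders. In any other execution, let $\Psi=0$.

Fix a good execution with $r\ge1$, up to line~\ref{line:pair}. Every core is some $C_t$, and a given released core goes to a given holder with probability $1/r$. Every batch led to a move, so Lemma~\ref{lem:moves} shows that batch $t$ exists only if $t\le nL$ and $1/r\le\Lambda/t$. By Step~1 and subadditivity, the expectation of $\Psi$ over the pairing is at most
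\[
\sum_i\bigg(\sum_{t\le nL}Y_{i,t}+\sum_{s<t\le nL}\frac\Lambda t\,Y_{i,s}Y_{i,t}\bigg).
\]
This bound also holds in the remaining executions, where $\Psi=0$. By Step~2,
\[
\E[\Psi]\le n\big(nL\mu+nL\Lambda\mu^2\big)\le2n^2L\Lambda\mu^2 .
\]
By Markov's inequality, $\Psi\le4qn^2L\Lambda\mu^2$ except with probability $1/(2q)$. Since $q\ge\log n$, each of $L,\Lambda,R,K$ is at most $q^{O(1)}$, so this bound is $n^2q^{O(h)}$. Taking logarithms to base $q$ of the individual terms of $\Psi$ gives the claimed inequality. The total failure probability is at most $2n^{-2}+1/(2q)\le1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The query bound is part of Lemma~\ref{lem:moves}. If the algorithm returns in line~\ref{line:retired}, the allocation is $1/2$-EFX by Lemma~\ref{lem:auction}. So assume that it does not, and that the event of Lemma~\ref{lem:cores} holds. A bundle that does not meet $P$ is a singleton, and every agent is EFX towards its owner. Every other bundle consists of one anchor and a subset of $P$. Let $X_j$ be such a bundle, and consider any agent $i$.

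\medskip
\noindent{\bf Case 1: $i$ is retired.}
By Lemma~\ref{lem:auction} and subadditivity, $v_i(X_j)\le2v_i(X_i)$.

\medskip
\noindent{\bf Case 2: $i$ is active.}
The anchor in $X_j$ is worth at most $\tau_i$ to her. For $r\ge1$ this follows from line~\ref{line:settle}, and for $r=0$ it follows from (A1).

Next, consider the final set $Q$. By Lemma~\ref{lem:good}, agent $i$ is calm for $(Q,1/2)$ at $\tau_i$. Since $2q\le q^2$, Jensen's inequality gives $\E[v_i(Q_{1/2})]\le2\gamma\tau_i\le4\tau_i$. The complement of $Q_{1/2}$ in $Q$ has the same distribution as $Q_{1/2}$, so $v_i(Q)\le8\tau_i$ by subadditivity. Together with Lemma~\ref{lem:cores}, we obtain
\begin{equation}\label{eq:bundle}
v_i(X_j)\le\Gamma\tau_i,\qquad\text{where }\Gamma=2\gamma\,\frac{\log n}{\log q}+O(h)=O(\log n).
\end{equation}
This holds for every bundle that meets $P$, including her own.

It remains to show that $v_i(X_i)\ge\tau_i/\sigma$. If $i$ has moved, then her last holding has value exactly $\tau_i/\sigma$. Otherwise, $a_i\in X_i$ and $\tau_i=\sigma b_i$. The bundles in \eqref{eq:bundle} cover $P$, so $v_i(P)\le n\Gamma\sigma b_i<(n^2-n)b_i$. By (A3), $v_i(a_i)=b_i=\tau_i/\sigma$, as required.

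Hence $v_i(X_j)\le\sigma\Gamma\cdot v_i(X_i)$. Since $\sigma\Gamma=\Gamma+\Gamma/\ell=\Gamma+O(1)$, the theorem follows.
\end{proof}

\section{Impossibility Results and Tight Tradeoffs}\label{sec:negative}

All our negative results come from one construction. Each agent $i$ has a hidden set $M_i$ of goods. Queries about large bundles reveal nothing about $M_i$, and queries about small bundles rarely hit it. Nevertheless, among the roughly $n^2$ pairs of agents, some bundle $X_j$ is likely to contain many goods of some $M_i$.

\begin{lemma}\label{lem:hide}
Let $B\ge2$, $s>4B$, $k\ge0$ and $\kappa\in\{1,2\}$ be integers with $(k+1)s\le Bn/2$, and let $|G|=2Bn$. Let $(v^M)_{M\subseteq G}$ be monotone valuations such that:
\begin{enumerate}
\item[(H1)] $v^M(S)$ depends on $M$ only through $S\cap M$, and it equals $v^\varnothing(S)$ if $|S|\ge s$ or $|S\cap M|<\kappa$;
\item[(H2)] $v^\varnothing(S)<\alpha\cdot v^M(T)$ whenever $|S|\le4B$, $T\subseteq M$ and $|T|=B-1$.
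\end{enumerate}
Consider algorithms whose only access to a profile $(v^{M_i})_{i\in N}$ is through $k$ queries per agent. No deterministic algorithm outputs an $\alpha$-EF1 allocation on all such profiles. If moreover
\begin{equation}\label{eq:cond}
\Big(s\cdot\big(16(k+1)\big)^{1/\kappa}\Big)^B\le\frac{n^2}{16},
\end{equation}
then no randomized algorithm does so with probability at least $1/2$ on all of them.
\end{lemma}

\begin{proof}
Fix a deterministic algorithm. After it has chosen its output $\bX$, let it make one more query to each agent $i$, about $X_i$. A good is \emph{exposed} for $i$ if it belongs to a bundle of size less than $s$ about which she was queried. Call $i$ \emph{quiet} if all her answers agree with $v^\varnothing$, and \emph{poor} if $|X_i|\le4B$. At least $n/2$ agents are poor.

For a poor agent $i$, at most $(k+1)s\le Bn/2$ goods are exposed, and these include all of $X_i$. Within each bundle, split the goods that are not exposed for $i$ into \emph{blocks} of size $B$, leaving fewer than $B$ over. This yields at least $(2Bn-Bn/2-Bn)/B=n/2$ disjoint blocks, each inside the bundle of another agent. If $i$ is also quiet and $M_i$ contains one of her blocks, then $\bX$ is not $\alpha$-EF1, by (H2).

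For the first claim, run the algorithm with all sets $M_i$ empty. Pick a poor agent $i$ and replace $M_i$ by one of her blocks. By (H1), no answer changes, so the algorithm fails on the new profile.

For the second claim, let $\rho=1/\big(s\,(16(k+1))^{1/\kappa}\big)$, and draw the sets $M_i$ as independent copies of $G_\rho$. By averaging, it suffices to show that our deterministic algorithm succeeds with probability less than $1/2$.

Fix an agent $i$ and the sets of all other agents. Consider the at most $k+1$ queries that $i$ receives when she answers according to $v^\varnothing$. By (H1), she is quiet unless one of these bundles has size less than $s$ and contains at least $\kappa$ goods of $M_i$. This has probability at most $(k+1)(s\rho)^\kappa=1/16$. By Markov's inequality, with probability at least $3/4$ all but at most $n/4$ agents are quiet. In that case, at least $n/4$ agents are both poor and quiet.

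Now reveal whether $g\in M_i$ only at the moment when $g$ becomes exposed for $i$. By (H1), this determines the whole execution. Conditioned on what has been revealed, the remaining events $g\in M_i$ are independent and have probability $\rho$ each. If at least $n/4$ agents are poor and quiet, then the probability that none of their sets $M_i$ contains one of their blocks is at most $(1-\rho^B)^{n^2/8}\le e^{-2}$, by \eqref{eq:cond}. The algorithm thus succeeds with probability at most $1/4+e^{-2}<1/2$.
\end{proof}

The conclusions extend to every $m\ge2Bn$. Indeed, we can add goods that contribute no value, and deleting such goods from an $\alpha$-EF1 allocation leaves an $\alpha$-EF1 allocation.

\begin{theorem}\label{thm:negative}
Let $\kappa=1$ for submodular valuations and $\kappa=2$ for XOS valuations. Let $B\ge3$ be an integer, and suppose that $m\ge2Bn$ and $8B^2(k+1)\le n$. Then no deterministic $k$-query algorithm always computes a $\frac1{B-2}$-EF1 allocation. If in addition
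\[
\Big(4B^3\big(16(k+1)\big)^{1/\kappa}\Big)^B\le\frac{n^2}{16},
\]
then no randomized $k$-query algorithm computes one with probability at least $1/2$ on every instance.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:hide} with $s=4B^3$ and $\alpha=1/(B-2)$. Let $\eta=1/(4B^2)$, so that $\eta s=B$. In both families below, every single good has value $1$ regardless of $M$. Hence we can give all agents one fixed ranking, which carries no information.

\medskip
\noindent{\bf Case 1: Submodular valuations.} Define
\[
v^M(S)=\min\big\{B,\ |S|,\ 1+\eta|S|+(1-\eta)|S\cap M|\big\}.
\]
The minimum of the last two terms equals
\[
\eta|S|+(1-\eta)|S\cap M|+\min\{1,(1-\eta)|S\setminus M|\}.
\]
This function is monotone and submodular, and so is its truncation at $B$. If $|S|\ge s$, then $v^M(S)=B$, so (H1) holds with $\kappa=1$. For $S$ and $T$ as in (H2), we have $v^M(T)=B-1$ and $v^\varnothing(S)\le1+1/B<(B-1)/(B-2)$.

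\medskip
\noindent{\bf Case 2: XOS valuations.} Define
\[
v^M(S)=\max\big\{\min\{1,|S|\},\ \eta|S|,\ \min\{B,|S\cap M|\}\big\}.
\]
This is a maximum of XOS functions, and hence is XOS. The third term is at most the first if $|S\cap M|\le1$, and at most the second if $|S|\ge s$. So (H1) holds with $\kappa=2$. For $S$ and $T$ as in (H2), we have $v^M(T)\ge B-1$ and $v^\varnothing(S)\le1$.
\end{proof}

Taking $B=\lceil1/\alpha\rceil+2$ shows that a deterministic algorithm for $\alpha$-EF1 needs $k+1=\Omega(\alpha^2n)$.

\begin{remark}
\citet{fkv} also suggest giving the algorithm rankings over some bundles. In Case~1, replace the constant $1$ in the third term by an integer $d\le B-2$. The values of all bundles with at most $d$ goods are then independent of $M$, and (H2) holds with $\alpha=d/(B-2)$. Thus, rankings over all such bundles weaken the submodular bound by a factor of at most $d$.
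\end{remark}

Without any rankings, randomization does not bring the number of queries below linear.

\begin{theorem}\label{thm:noranking}
Let $\alpha\in(0,1]$, $m\ge4n$ and $k+1\le\alpha n/576$. No randomized algorithm that makes $k$ queries per agent and is not given the rankings computes an $\alpha$-EF1 allocation with probability at least $1/2$ on every submodular instance.
\end{theorem}

\begin{proof}
Let $B=2$, $\kappa=1$ and $s=\lfloor8/\alpha\rfloor+1$, so that $8<s\le9/\alpha$. The valuation $v^M(S)=\min\{1,|S|/s+|S\cap M|\}$ is submodular and satisfies (H1). It satisfies (H2) because $8/s<\alpha$. Since $64s(k+1)\le n$, the remaining conditions of Lemma~\ref{lem:hide}, including \eqref{eq:cond}, hold as well.
\end{proof}

We can now combine the positive and the negative results.

\begin{corollary}\label{cor:tight}
Let $\kappa=1$ for submodular valuations, and $\kappa=2$ for XOS or subadditive valuations.
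\begin{enumerate}
\item[(a)] If $\log^{11}n\le k\le n$, then $\alpha(n,k)=\Theta(\log k/\log n)$.
\item[(b)] If $k=(\log n)^{\omega(1)}$ and $k=n^{o(1)}$, then $\alpha(n,k)=(1+o(1))\,\dfrac{\log k}{2\kappa\log n}$.
\item[(c)] Let $\delta\in(0,1/2]$, let $n$ be large enough in terms of $\delta$, and let $k=\lfloor n^\delta\rfloor$. Then $1/\alpha(n,k)$ is $2/\delta\pm O(\delta^{-1/2})$ if $\kappa=1$, and $4/\delta\pm O(1)$ if $\kappa=2$.
\end{enumerate}
The same statements hold if $\alpha(n,k)$ is defined with EF1 in place of EFX.
\end{corollary}

\begin{proof}
Write $x=\log n/\log k$. For the positive direction, apply Theorem~\ref{thm:positive} with $q=k/(c_0h\log^9n)$, where $c_0\ge1$ is the constant in its query bound. In (a), take $h=1$. Then $q\ge\log n$ and $\log q=\Omega(\log k)$, so $1/\alpha(n,k)=O(x)$. In (b) and (c), take $h=1$ if $\kappa=2$, and $h=\lceil\sqrt x\rceil$ if $\kappa=1$. Then $\log q=\log k-O(\log\log n)=(1-o(1))\log k$. The theorem bounds $1/\alpha(n,k)$ by $(4+o(1))x+O(1)$ in the first case, and by $(2+o(1))x+O(\sqrt x)$ in the second.

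For the negative direction, (a) is trivial when $k>\sqrt n$, because $\alpha(n,k)\le1$. For $k\le\sqrt n$, set
\[
B=\bigg\lfloor\frac{2\log n-4}{\kappa^{-1}\log(16(k+1))+\log(4\log^3n)}\bigg\rfloor .
\]
For large $n$ we have $3\le B\le\log n$, and both conditions of Theorem~\ref{thm:negative} on $k$ hold. Since XOS valuations are subadditive, for each of the three classes we get
\[
\frac1{\alpha(n,k)}\ge B-2\ge\frac{2\kappa\log n}{\log k+O(\log\log n)}-O(1).
\]
Together with $\alpha(n,k)\le1$, this gives (a), (b) and (c). The positive direction holds for EFX and the negative one for EF1, so both apply to either notion.
\end{proof}

\section{Future Directions}

The two ends of the tradeoff remain open. For $k<\log^{11}n$, Theorem~\ref{thm:negative} bounds the approximation by $O(\log\log n/\log n)$, and we do not know how few queries suffice to attain this order. For $k=n^\delta$, Corollary~\ref{cor:tight} determines $1/\alpha(n,k)$ for subadditive valuations only up to an additive constant. It therefore does not identify the best factor that is achievable with $o(n)$ queries per agent.

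Our hard instances are submodular. It would be interesting to know whether polynomially many queries are also needed for narrower classes, such as gross substitutes. Our algorithm uses numerical answers to set prices and thresholds, and one may ask whether comparisons between bundles would be enough. Finally, the same questions can be asked for chores. There, fairness requires the other bundles to be costly enough, so an analysis would have to control lower tails of random bundles in place of upper tails.

\end{document}
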